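# Attracting Cylinders with a Free Axis. Necessary and Sufficient Conditions for the General Linear Tracking Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the general linear tracking problem with ellipsoidally bounded disturbances, we characterize all open ellipsoids that bound the error on an attracting cylinder of some linear output-feedback loop. No stabilizability, detectability or matching assumption is imposed, and, as in the original formulation, the state may grow without bound. When the controller order reaches an explicit threshold, the criterion becomes a system of linear matrix inequalities with one scalar parameter. The threshold cannot be lowered in general. Nonlinear and time-varying controllers give no better cylinder bounds than linear controllers of the same order, provided the quadratic form of the cylinder is required to decrease whenever it exceeds the current disturbance level.

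*Keywords:* tracking, observation, bounded disturbances, attracting cylinder, linear matrix inequalities.

## 1. Introduction

Attracting cylinders were introduced by Peregudin [1] to treat stabilization, tracking and observation together. The main result there, [1, Theorem 2], gives sufficient conditions for a controller to make the set $\{z^{\rm T}Pz\le1\}$ attracting and invariant, where $z$ is the target variable. It has two restrictions. It needs a matching identity, which makes $z$ obey a closed differential equation. Its matrix inequalities are also coupled by the nonconvex constraint $PQ=I$, which is handled by a local algorithm.

For controllers that stabilize the whole state, design by invariant ellipsoids was developed in [2–4], and an optimal Riccati solution was later given in [5]. Performance in the presence of an unstable exosystem or unstable weights was studied in [6, 7]. In particular, [7] gives linear matrix inequalities (LMIs) for an $H_\infty$ criterion. These works still require the plant in the loop to be stabilized. Without that requirement, Wonham [8] determined when a linear controller can drive an output to zero. His criterion gives no error bound under persistent disturbances.

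The aim of this paper is to replace the sufficient conditions of [1] by exact ones. Theorem 2 does so for every controller order and all attracting cylinders. It also covers nonlinear controllers that satisfy a Lyapunov decrease condition. From an explicit order onward, the conditions are LMIs with one scalar parameter, with neither a matching identity nor an inversion constraint. These LMIs are feasible for some error bound whenever the tracking problem is solvable at all. Throughout, optimality refers to bounds certified by a cylinder, which may exceed the true worst-case error.

Several tools are borrowed. Elimination of the controller and the accompanying rank condition come from [9], the use of a pair of invariant subspaces from [10], and order reduction by noise-free measurements from [11]. Results stating that nonlinear control does not help are known in robust stabilization [12, 13]. The new steps are the treatment of singular Lyapunov matrices with unknown kernels, the proof that these kernels can be fixed in advance without loss once the order is large enough, and a two-point argument that replaces a nonlinear controller by a linear one of the same order.

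Below, $A^+$ is the Moore–Penrose inverse and $|\cdot|$ is the Euclidean norm. Empty matrices are allowed. For $Q\succeq0$ and $P\succ0$ we write
$$\mathcal C(Q)=\{s\mid s^{\rm T}Qs\le1\},\qquad \mathcal E(P)=\{z\mid z^{\rm T}Pz<1\}.$$
The subspace $\ker Q$ is the *axis* of the cylinder $\mathcal C(Q)$.

## 2. Motivating example

Consider a plant with a growing load that is measured with noise:
$$\dot x_1=-x_1+x_2+u,\quad \dot x_2=\lambda x_2,\quad y=x_2+w,\quad z=x_1,\tag{1}$$
where $\lambda>0$ and $|w|\le1$. The plant is not stabilizable. The only linear static law that keeps $z$ bounded is $u=-y$. It gives $\dot z=-z-w$, with worst-case limiting error $1$. Theorem 2 of [1] cannot certify a smaller error at any controller order (Remark 1 below).

Now take
$$\dot q=-(\lambda+2)q+2(1+\lambda)y,\qquad u=q-2y.$$
The variables $e=(x_2-q)/(1+\lambda)$ and $\xi=x_1-e$ satisfy $\dot e=-(\lambda+2)e-2w$ and $\dot\xi=-\xi$. For any $c>0$, the form $V=c\xi^2+(1+\lambda)e^2$ obeys
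$$\dot V+2V-2w^2=-2\big((1+\lambda)e+w\big)^2\le0 .$$
Thus $\{V\le1\}$ is attracting and invariant, and on this set $z^2\le 1/c+1/(1+\lambda)$.

The improvement is unbounded as $\lambda\to\infty$. It comes from a cylinder whose axis is strictly smaller than $\{z=0\}$. The axis must therefore be treated as part of the design.

## 3. Geometric preliminaries

**Proposition 1.** *The inclusion $K\mathcal C(Q)\subset\mathcal E(P)$ holds if and only if $Q\succeq\theta K^{\rm T}PK$ for some $\theta>1$.*

A cylinder in the space of pairs $(s,q)\in\mathbb R^n\times\mathbb R^d$ will be described by its section at $q=0$ and its projection onto the $s$-space.

**Proposition 2.** *Let $V(s,q)$ be a quadratic form with block matrix $Q\succeq0$. Put $Y=Q_{11}$ and $Z=Q_{11}-Q_{12}Q_{22}^+Q_{21}$. Then*
$$V(s,0)=s^{\rm T}Ys,\quad \min_qV(s,q)=s^{\rm T}Zs,\quad Y\succeq Z\succeq0,\quad \operatorname{rank}(Y-Z)\le d.$$
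*The second block of the vector $Q(s,q)$ vanishes exactly at the minimizers $q$, and the first block then equals $Zs$. Conversely, every pair with $Y\succeq Z\succeq0$ and $\operatorname{rank}(Y-Z)\le d$ arises from*
$$V(s,q)=s^{\rm T}Zs+|Rs-q|^2,\qquad R\in\mathbb R^{d\times n},\quad R^{\rm T}R=Y-Z.\tag{2}$$

Both propositions are proved in the Appendix.

We also need standard facts [8; 14, Chs. 4, 5] about a system
$$\dot s=As+Bv+Cf,\qquad \eta=Ds+Ff,\qquad z=Ks,\qquad s\in\mathbb R^n.\tag{3}$$
A subspace $\mathcal K$ is *controlled invariant* if $A\mathcal K\subset\mathcal K+\operatorname{range}B$. It is *conditioned invariant* if $A(\mathcal K\cap\ker D)\subset\mathcal K$. There is a largest controlled invariant subspace $\mathcal V$ of $\ker K$. It is reached in at most $n$ steps by
$$\mathcal V_0=\ker K,\qquad \mathcal V_{j+1}=\{s\in\ker K\mid As\in\mathcal V_j+\operatorname{range}B\}.$$

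More generally, let $\Lambda\subset\mathbb C$ be symmetric about the real axis and contain the open left half-plane. Let $\mathcal V_\Lambda$ consist of the initial states from which, for $f=0$, some input produces a trajectory in $\ker K$ that is an exponential polynomial with exponents in $\Lambda$. This is a subspace. It is invariant under some $A+B\Gamma$ whose restriction to it has spectrum in $\Lambda$. Also, $\mathcal V_{\mathbb C}=\mathcal V$.

## 4. Analysis. Necessary conditions for an attracting cylinder

Consider the system
$$\dot s=Ms+Nf,\qquad f^{\rm T}(t)Gf(t)\le1,\quad G\succ0.\tag{4}$$
We shall also consider the case where $f=(f_1,\dots,f_m)$ is subject instead to separate bounds
$$f_i^{\rm T}(t)G_if_i(t)\le1,\qquad G_i\succ0,\quad i=1,\dots,m.\tag{5}$$
In that case put $G_\tau=\operatorname{diag}(\tau_1G_1,\dots,\tau_mG_m)$, where $\tau_i>0$ and $\sum\tau_i=1$.

**Definition 1** [1]. The cylinder $\mathcal C(Q)$ is *attracting* if no trajectory leaves it and every trajectory satisfies $\limsup_{t\to\infty}s^{\rm T}Qs\le1$.

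Let $L$ have full row rank and put $M_0=LML^+$. Suppose that $W\succ0$, $\alpha>0$ and
$$LM=M_0L,\qquad
\begin{bmatrix}WM_0+M_0^{\rm T}W+\alpha W&WLN\\(LN)^{\rm T}W&-\alpha G\end{bmatrix}\prec0.\tag{6}$$
Then $V=s^{\rm T}L^{\rm T}WLs$ satisfies $\dot V+\alpha V\le\alpha f^{\rm T}Gf$, so $\mathcal C(L^{\rm T}WL)$ is attracting. This is [1, Theorem 1]. It has the following converse.

**Theorem 1.** *Let $L\ne0$ have full row rank.*

1. *If $\mathcal C(L^{\rm T}L)$ is attracting for (4), then for each $\theta>1$ conditions (6) hold with some $\alpha>0$ and $W\succeq I/\theta$.*
2. *If it is attracting under the bounds (5), the same is true for each $\theta>2$, with $G=G_\tau$ for some $\tau$.*

The proof is given in the Appendix. Part 1 is the usual S-lemma argument, applied modulo the axis. Part 2 follows the randomization idea of the matrix cube theorem [15].

## 5. Synthesis. Exact conditions for the general linear tracking problem

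### 5.1. Problem statement

The plant and the reference model are
$$\dot x=A_1x+B_1u+C_1w,\quad y=D_1x+F_1w,\qquad \dot x_r=A_2x_r+C_2h,\quad g=D_2x_r.$$
The signal $f=(w,h)$ satisfies $f^{\rm T}Gf\le1$. As in the main theorem of [1], there is no feedthrough from $u$ to $y$. A controller with state $x_c\in\mathbb R^{a_3}$ measures $y$ and $g$. The target variable is
$$z=K_1x+K_2x_r+K_3x_c .$$
It must tend to zero when $f=0$ and approach a bounded ellipsoid otherwise.

Let $\rho=\operatorname{rank}K_3$. Choose coordinates $x_c=(x_a,q)$ in which $K_3x_c=K_0x_a$, with $x_a\in\mathbb R^\rho$, $q\in\mathbb R^d$ and $a_3=\rho+d$. Varying the order means varying $d$ with $K_0$ fixed. The vectors
$$s=(x,x_r,x_a),\qquad v=(\dot x_a,u),\qquad \eta=(x_a,y,g)$$
satisfy a system of the form (3), with $K=[K_1\ K_2\ K_0]$. From now on the matrices in (3) are arbitrary, except that $K\neq0$.

The linear controllers of order $\rho+d$ are exactly the laws
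$$(v,\dot q)=\Theta\,(\eta,q)\tag{7}$$
with a constant matrix $\Theta$. They are the static feedbacks of the *extended system*, whose state is $(s,q)$ and whose matrices are
$$\tilde A=\begin{bmatrix}A&0\\0&0\end{bmatrix},\ \ \tilde B=\begin{bmatrix}B&0\\0&I\end{bmatrix},\ \ \tilde C=\begin{bmatrix}C\\0\end{bmatrix},\ \ \tilde D=\begin{bmatrix}D&0\\0&I\end{bmatrix},\ \ \tilde F=\begin{bmatrix}F\\0\end{bmatrix},\ \ \tilde K=[K\ \ 0].$$
The closed loop is (4) with $M=\tilde A+\tilde B\Theta\tilde D$ and $N=\tilde C+\tilde B\Theta\tilde F$.

**Definition 2.** A linear controller *attains* $P\succ0$ if the closed loop has an attracting cylinder $\mathcal C(Q)$ with $\tilde K\mathcal C(Q)\subset\mathcal E(P)$.

By linearity, such a controller also gives $z\to0$ when $f=0$.

For comparison we admit controllers
$$(v,\dot q)=\kappa(t,\eta,q),\tag{8}$$
where $\kappa$ is any map, possibly discontinuous. Let $V(s,q)$ be the form of $Q$, and let $\dot V(t,s,q,f)$ be its derivative along the closed-loop vector field. The *decrease condition* is
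$$\dot V<0\quad\text{whenever}\quad V>f^{\rm T}Gf.\tag{9}$$

Finally, let $\mathcal N$ be the largest $A$-invariant subspace of $\ker K\cap\ker D$. Call (3) *reduced* if $\mathcal N=0$. Factoring out $\mathcal N$ makes any system reduced and does not change what a controller attains. Indeed, every closed loop descends to the quotient. The preimage of an attracting cylinder is attracting. Its image is a cylinder by Proposition 2, and lifting trajectories shows that the image is attracting too. Neither operation changes the set of values of $z$.

### 5.2. Main result

For $\alpha>0$ and a symmetric matrix $Y$, put
$$\Phi_Y(s,f)=2s^{\rm T}Y(As+Cf)+\alpha\,(s^{\rm T}Ys-f^{\rm T}Gf).$$
A pair $Y\succeq Z\succeq0$ with $Y\ne0$ is *admissible* if $\ker Y$ is conditioned invariant and, for a common $\alpha>0$,
$$\begin{aligned}
\Phi_Z(s,f)&<0&&\text{if } B^{\rm T}Zs=0\text{ and }(Zs,f)\ne0,\\
\Phi_Y(s,f)&<0&&\text{if } Ds+Ff=0\text{ and }(Ys,f)\ne0.
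\end{aligned}\tag{10}$$
Let $T$ be a matrix with orthonormal rows and $\ker T=\mathcal V$. Set
$$\hat A=TAT^{\rm T},\quad \hat B=TB,\quad \hat C=TC,\quad \hat K=KT^{\rm T},\qquad d_*=\dim\{s\mid Ds\in\operatorname{range}F\}.$$
In terms of the original data,
$$d_*\le a_1+a_2-\operatorname{rank}\big((I-F_1F_1^+)D_1\big)-\operatorname{rank}D_2 .$$

**Theorem 2.** *Let $P\succ0$.*

*1. For every $d\ge0$ the following statements are equivalent.*

- *(a) A linear controller of order $\rho+d$ attains $P$.*
- *(b) A controller (8) of order $\rho+d$ satisfies (9) for some $Q\succeq0$ with $\tilde K\mathcal C(Q)\subset\mathcal E(P)$.*
- *(c) There is an admissible pair with $\operatorname{rank}(Y-Z)\le d$ and $Z\succeq\theta K^{\rm T}PK$ for some $\theta>1$.*

*Moreover, for every admissible pair with $\operatorname{rank}(Y-Z)\le d$, a linear controller of order $\rho+d$ makes the cylinder of the form (2) attracting.*

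*2. Let the system be reduced. If (a)–(c) hold for some $d$, then there are $\alpha>0$, $\mu\in\mathbb R$ and symmetric $X,Y$ such that*
$$\begin{bmatrix}\hat AX+X\hat A^{\rm T}+\alpha X&\hat C\\\hat C^{\rm T}&-\alpha G\end{bmatrix}\prec\mu\begin{bmatrix}\hat B\hat B^{\rm T}&0\\0&0\end{bmatrix},\tag{11}$$
$$\begin{bmatrix}YA+A^{\rm T}Y+\alpha Y&YC\\C^{\rm T}Y&-\alpha G\end{bmatrix}\prec\mu\begin{bmatrix}D^{\rm T}D&D^{\rm T}F\\F^{\rm T}D&F^{\rm T}F\end{bmatrix},\tag{12}$$
$$\begin{bmatrix}Y&T^{\rm T}\\T&X\end{bmatrix}\succ0,\qquad \hat KX\hat K^{\rm T}\prec P^{-1}.\tag{13}$$
*Conversely, if (11)–(13) are feasible with $\alpha>0$, then (a)–(c) hold for every $d\ge d_*$.*

The theorem and the corollaries below are proved in the Appendix.

**Remark 1.** Theorem 2 of [1] is contained in the case $Y=Z=K^{\rm T}PK$. Its proof yields a controller satisfying (6) with $L=\tilde K$ and $W=P$. The axis is then invariant in the closed loop, hence conditioned invariant. The feedback contributes nothing to $\dot V$ on the two subspaces in (10), written for the extended system. By Lemma 4 of the Appendix, the pair $Y=Z=K^{\rm T}PK$ is admissible. Part 1 therefore returns the same cylinder, already with $d=0$. In particular, when $K_3=0$, every bound certified by [1, Theorem 2] is achieved by a static controller.

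The first corollary shows that the LMIs miss no solvable problem.

**Corollary 1.** *For a reduced system the following are equivalent.*

- *(i) There is a rule, not necessarily linear or finite-dimensional, that assigns a locally integrable input $v(\cdot)$ to the measured signal $\eta(\cdot)$ and has the following property. For $f=0$, closed-loop solutions on $[0,\infty)$ exist from every $s(0)$, and all of them satisfy $z\to0$.*
- *(ii) The pair $(\hat A,\hat B)$ is stabilizable and the pair $(A,D)$ is detectable.*
- *(iii) Inequalities (11)–(13) are feasible for some $\alpha>0$ and $P\succ0$.*

Condition (ii) is a form of Wonham's criterion for the extended regulator problem [8].

The problem allows unstable motion along the axis. This motion can be restricted without losing exactness.

**Corollary 2.** *Let the system be reduced, let $\Lambda$ be as in Section 3, and choose $T$ with $\ker T=\mathcal V_\Lambda$. Some linear controller attains $P$ with closed-loop spectrum in $\Lambda$ if and only if (11)–(13) are feasible for some $\alpha>0$. Order $\rho+d_*$ then suffices.*

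In two wider settings the loss is at most an absolute constant. The first concerns nonlinear controllers tuned to one disturbance level. The second concerns the separate bounds mentioned in [1, Remark 5].

**Corollary 3.**

1. *Suppose that (b) holds with (9) weakened to "$\dot V<0$ whenever $V>1\ge f^{\rm T}Gf$". Then a linear controller of the same order attains $P/16$.*
2. *Let the system be reduced and let the disturbance obey (5). If (11)–(13) are feasible with some $\alpha>0$ and $G=G_\tau$, then a linear controller of order $\rho+d_*$ attains $P$. Conversely, if any linear controller attains $P$, these inequalities are feasible with $P/2$ in place of $P$.*

The semiaxes of the ellipsoid thus grow by factors of at most $4$ and $\sqrt2$, respectively. These constants are not claimed to be sharp.

### 5.3. Computational aspects

For fixed $\alpha$, inequalities (11)–(13) are linear in $X,Y,\mu,P^{-1}$, and also in $\tau$ when $G=G_\tau$. This gives the following procedure.

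**Algorithm 1.**

1. Factor out $\mathcal N$. Compute $T$ and a matrix $U$ whose $d_*$ columns form a basis of $\{s\mid Ds\in\operatorname{range}F\}$.
2. Solve (11)–(13), searching over $\alpha>0$. One may minimize any convex function of $P^{-1}$, such as its trace.
3. Put
$$Z=T^{\rm T}X^{-1}T,\qquad \Delta=Y-Z,\qquad R=(U^{\rm T}\Delta U)^{-1/2}U^{\rm T}\Delta.\tag{14}$$
4. With the same $\alpha$, with $d=d_*$, and with
$$L=\begin{bmatrix}T&0\\R&-I\end{bmatrix},\qquad W=\begin{bmatrix}X^{-1}&0\\0&I\end{bmatrix},$$
solve (6) for $\Theta$.

The last step consists of a linear equation and an LMI. The proof of Theorem 2 shows that it is always feasible. No convexity in $\alpha$ is asserted.

An efficient test valid at all orders should not be expected. For $K=I$, $C=0$, $F=0$ and $d=0$, statement (a) is static output-feedback stabilizability, which is NP-hard [16, 17].

## 6. Examples

The first two examples show that the order $\rho+d_*$ can be necessary, for every $\rho\ge0$ and $d_*\ge1$.

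### 6.1. Tracking problem

Let $m\ge2$ and
$$x^{(m)}=u+w,\quad y=x,\qquad \dot x_r=x_r,\quad g=x_r,\qquad z=x-x_r.$$
Here $\rho=0$, $d_*=m-1$, and $(A,D)$ is observable. The subspace $\mathcal V$ is the line $x=\dot x=\dots=x^{(m-1)}=x_r$. It complements the reachable subspace, so $(\hat A,\hat B)$ is controllable. By Corollary 1 and Theorem 2, order $m-1$ suffices.

Suppose a linear controller has order at most $m-2$. Write its transfer function from $y$ to $u$ as $-b(\sigma)/a(\sigma)$ in lowest terms. The transfer function from $w$ to $z$ is $a/(\sigma^ma+b)$, also in lowest terms. Its denominator has no term in $\sigma^{m-1}$, so it is not Hurwitz. By Theorem 1, no $P$ is attained.

In particular, by Remark 1, the hypotheses of [1, Theorem 2] fail here at every order.

### 6.2. Observation problem

Let $\rho\ge1$, $m\ge2$, and
$$\dot x=\operatorname{diag}(1,\dots,m)\,x,\qquad y=x_1+\dots+x_m,\qquad z=x_a-(x_1,0,\dots,0)\in\mathbb R^\rho.$$
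Again $d_*=m-1$ and $(A,D)$ is observable. Also $\mathcal V=\ker K$ and $\hat B$ has full row rank. Hence order $\rho+m-1$ suffices.

Let $\dot x_c=A_3x_c+B_3y$, $x_a=K_3x_c$ be any linear observer that gives $z\to0$ from all initial states. Remove the part of $x_c$ that is unobservable from $x_a$. Taking $x=0$ shows that $A_3$ is now Hurwitz. Put $b_j=(jI-A_3)^{-1}B_3$. The solutions proportional to $e^{jt}$ give
$$K_3b_1=(1,0,\dots,0),\qquad K_3b_2=\dots=K_3b_m=0.$$
Thus the first entry of $K_3(\sigma I-A_3)^{-1}B_3$ is nonzero, strictly proper, and has at least $m-1$ zeros. The reachable subspace of $(A_3,B_3)$ therefore has dimension at least $m$.

It follows that $b_1,\dots,b_m$ are independent. Otherwise, multiplying a relation between them by $\prod_j(jI-A_3)$ would give a nonzero polynomial in $A_3$, of degree less than $m$, that annihilates $B_3$. Hence $\dim\ker K_3\ge m-1$ and $a_3\ge\rho+m-1$.

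### 6.3. Partial stabilization problem

Return to (1) and take $P=\gamma^{-2}$. Here $T=K=[1\ \ 0]$, and (13) implies $Y\succ\gamma^{-2}K^{\rm T}K$. Testing (12) at $s=(1,0)$, $w=0$ gives $\alpha<2$. Testing it at the eigenvector $s=(1,1+\lambda)$, with $w=-(1+\lambda)$, gives
$$\gamma^{-2}<s^{\rm T}Ys<\frac{\alpha(1+\lambda)^2}{2\lambda+\alpha}<1+\lambda .$$
Together with Section 2, this shows that the infimum of the cylinder bounds is exactly $(1+\lambda)^{-1/2}$. It cannot be reduced by raising the order or by using a nonlinear controller satisfying (9).

The true limiting error of the controller in Section 2 is at most $2/(\lambda+2)$, which is smaller still. So even the best cylinder bound can exceed the worst-case error.

## 7. Conclusion

The error bounds obtainable from attracting cylinders have been characterized for linear controllers of every order, and for nonlinear controllers under the decrease condition. From order $\rho+d_*$ onward, the characterization is convex for each value of one scalar parameter. The resulting procedure applies to every solvable instance of the general linear tracking problem. Where the earlier sufficient conditions also apply, it can improve their bound by an arbitrarily large factor.

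## Appendix

**Proof of Proposition 1.** If the inclusion holds, then $K$ vanishes on $\ker Q$, because $\mathcal E(P)$ is bounded. The form $s^{\rm T}K^{\rm T}PKs$ has a maximum less than $1$ on the compact set $\mathcal C(Q)\cap\operatorname{range}Q$. Homogeneity gives the matrix inequality. The converse is immediate. ∎

**Proof of Proposition 2.** Since $Q\succeq0$, we have $\operatorname{range}Q_{21}\subset\operatorname{range}Q_{22}$. With $e=q+Q_{22}^+Q_{21}s$,
$$V=s^{\rm T}Zs+e^{\rm T}Q_{22}e,\qquad Q(s,q)=(Zs+Q_{12}e,\ Q_{22}e).$$
Moreover, $Q_{22}e=0$ implies $Q_{12}e=0$. The direct assertions follow. The converse is read off from (2). ∎

**Lemma 1** (S-lemma [18]). *Let $\varphi,\psi$ be quadratic forms on a finite-dimensional real space.*

1. *If $\psi$ takes a positive value and $\varphi\le0$ wherever $\psi\ge0$, then $\varphi+\beta\psi\le0$ for some $\beta\ge0$.*
2. *If $\varphi<0$ at each nonzero point where $\psi\ge0$, then $\varphi+\beta\psi$ is negative definite for some $\beta>0$.*

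Part 2 needs no regularity assumption. If $\psi$ takes a positive value, apply part 1 to $\varphi+\varepsilon|\cdot|^2$ and increase $\beta$ slightly. If $\psi\le0$, it is Finsler's lemma, and every sufficiently large $\beta$ works.

**Lemma 2** [9]. *For symmetric $H$, the inequality $H+J_1^{\rm T}\Theta J_2+J_2^{\rm T}\Theta^{\rm T}J_1\prec0$ has a solution $\Theta$ if and only if $H$ is negative definite on both $\ker J_1$ and $\ker J_2$.*

**Lemma 3** [19]. *If $\xi=\sum\varepsilon_jb_j$, where the $b_j$ are vectors and the $\varepsilon_j$ are independent uniform signs, then $\mathsf E|\xi|^2\le2(\mathsf E|\xi|)^2$.*

**Proof of Theorem 1.** First let $f=0$. If $Ls=0$, all multiples of $s$ lie in the cylinder, so invariance forces $Le^{Mt}s=0$. Hence $LM=M_0L$, and $\zeta=Ls$ obeys $\dot\zeta=M_0\zeta+LNf$. Attraction, applied to all multiples of an undisturbed trajectory, shows that $M_0$ is Hurwitz.

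If $LN=0$, then (6) holds for any $G\succ0$, with a large Lyapunov matrix $W$ and a small $\alpha$. Assume $LN\ne0$ and put $\varphi=2\zeta^{\rm T}(M_0\zeta+LNf)$. It suffices to find $\beta>0$ and $\theta'\in(0,\theta)$ such that
$$\varphi+\beta|\zeta|^2\le\theta'\beta f^{\rm T}Gf\quad\text{for all }\zeta,f.\tag{A.1}$$
Indeed, for $W=I/\theta$ the quadratic form of the matrix in (6) is then at most
$$\theta^{-1}\big[(\alpha-\beta)|\zeta|^2+(\theta'\beta-\theta\alpha)f^{\rm T}Gf\big].$$
This is negative definite for $\beta\theta'/\theta<\alpha<\beta$.

*Part 1.* Invariance under constant disturbances gives $\varphi\le0$ when $|\zeta|^2=1\ge f^{\rm T}Gf$. By homogeneity, $\varphi\le0$ whenever $|\zeta|^2\ge f^{\rm T}Gf$. Lemma 1 gives (A.1) with $\theta'=1$. Here $\beta>0$ because $LN\ne0$.

*Part 2.* Let $N_i$ be the $i$th block column of $LN$, multiplied on the right by $G_i^{-1/2}$. The sums over $i$ below run over the indices with $N_i\ne0$. Invariance gives
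$$\zeta^{\rm T}M_0\zeta+\sum|N_i^{\rm T}\zeta|\le0\quad\text{for }|\zeta|=1.$$
For $\beta_i>0$ define
$$H=M_0+M_0^{\rm T}+\sum\Big(\beta_iI+\frac{N_iN_i^{\rm T}}{2\beta_i}\Big).$$
Let $\Sigma\succeq0$ have trace $1$, with orthonormal eigenvectors $e_j$ and eigenvalues $\sigma_j$. The random vector $\zeta=\sum_j\varepsilon_j\sqrt{\sigma_j}\,e_j$ has norm $1$ and covariance $\Sigma$. By Lemma 3,
$$\inf_{\beta_i>0}\operatorname{tr}\Sigma H=2\operatorname{tr}\Sigma M_0+\sum\sqrt{2\operatorname{tr}N_i^{\rm T}\Sigma N_i}\le2\,\mathsf E\Big[\zeta^{\rm T}M_0\zeta+\sum|N_i^{\rm T}\zeta|\Big]\le0 .$$
The function $\operatorname{tr}\Sigma H$ is convex in $(\beta_i)$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. The minimax theorem gives $\inf\lambda_{\max}(H)\le0$. The infimum is attained, since $\lambda_{\max}(H)\to\infty$ when any $\beta_i$ tends to $0$ or $\infty$.

Take a minimizer and put $\beta=\sum\beta_i$. Completing squares gives
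$$\varphi+\beta|\zeta|^2\le2\sum\beta_if_i^{\rm T}G_if_i.$$
For $\theta'\in(2,\theta)$ there are positive weights $\tau_1,\dots,\tau_m$ with sum $1$ and $\theta'\beta\tau_i\ge2\beta_i$ whenever $N_i\neq0$. This proves (A.1) with $G=G_\tau$. ∎

**Lemma 4.**

1. *If $(Y,Z)$ is admissible, then $\ker Z$ is controlled invariant.*
2. *Let $Q,Y,Z$ be as in Proposition 2. Then $(Q,Q)$ is admissible for the extended system if and only if $(Y,Z)$ is admissible for (3), with the same $\alpha$.*

*Proof.* 1. Let $Zs_0=0$ and $B^{\rm T}Zs=0$. The function $t\mapsto\Phi_Z(s+ts_0,0)$ is affine and nonpositive, so its slope $2s^{\rm T}ZAs_0$ vanishes. The vectors $Zs$ in question fill
$$\operatorname{range}Z\cap\ker B^{\rm T}=(\ker Z+\operatorname{range}B)^\perp.$$
Hence $As_0\in\ker Z+\operatorname{range}B$.

2. By Proposition 2, $\tilde B^{\rm T}Q(s,q)=0$ means that $q$ is a minimizer and $B^{\rm T}Zs=0$. At such points $Q(s,q)=(Zs,0)$, and the extended form $\Phi_Q$ equals $\Phi_Z(s,f)$.

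The extended measurement vanishes exactly when $q=0$ and $Ds+Ff=0$. At such points $\Phi_Q=\Phi_Y(s,f)$. Finally, $Q(s,0)=0$ if and only if $Ys=0$, and $\tilde A(s,0)=(As,0)$. So the nonvanishing conditions and the conditioned invariance requirements also coincide. ∎

The next two lemmas concern static feedback in a system (3). They will be applied to the extended system. For $p=(s,f)$ write
$$V(p)=s^{\rm T}Qs,\qquad \omega(p)=f^{\rm T}Gf,\qquad \varphi(p)=2s^{\rm T}Q(As+Cf),$$
$$\mathcal W_c=\{p\mid B^{\rm T}Qs=0\},\qquad \mathcal W_o=\{p\mid Ds+Ff=0\}.$$

**Lemma 5.** *Let $Q\succeq0$, $Q\ne0$, and let $v=\kappa(\eta)$ be any map. If $\dot V<0$ whenever $V>\omega$, then $(Q/\theta,Q/\theta)$ is admissible for every $\theta>1$. If $\dot V<0$ whenever $V>1\ge\omega$, it is admissible for $\theta=16$.*

*Proof.* We have $\dot V=\varphi(p)+2s^{\rm T}QB\kappa(Ds+Ff)$.

*Step 1: the axis.* Let $Qs_0=0$ and $s^{\rm T}Qs>1$. Suppose that $Ds_0=0$ or $B^{\rm T}Qs=0$. Then $\dot V$ at $(s+ts_0,0)$ is affine in $t$ and negative for all $t$. Hence $s^{\rm T}QAs_0=0$. By scaling, the restriction $s^{\rm T}Qs>1$ can be dropped.

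It follows that $\ker Q$ is conditioned invariant. It also follows that, on each of $\mathcal W_c$ and $\mathcal W_o$, the form $\varphi$ depends only on $(Qs,f)$.

*Step 2: two points with the same measurement.* Let $p_c=(s_c,f_c)\in\mathcal W_c$ and $p_o=(s_o,f_o)\in\mathcal W_o$ satisfy
$$V(p_c)+V(p_o)=1,\qquad \omega(p_c)+\omega(p_o)\le1/\theta.\tag{A.2}$$
We claim that $\varphi(p_c)+\varphi(p_o)<0$.

Take real numbers $\xi_\pm$ with $\xi_+\xi_-=-1$. The random variable $\xi$ with these two values and mean zero has $\mathsf E\xi^2=1$. The points $p_\pm=p_c+\xi_\pm p_o$ give the same measurement, and hence the same control $v$. Since $B^{\rm T}Qs_c=0$,
$$\mathsf E\dot V=\mathsf E\big[\varphi(p_c+\xi p_o)+2\xi s_o^{\rm T}QBv\big]=\varphi(p_c)+\varphi(p_o).$$
It remains to choose $\xi_\pm$ so that $\dot V<0$ at both points.

Consider the first hypothesis. If $V(p_o)=\omega(p_o)=0$, take $\xi_\pm=\pm1$; then $V(p_\pm)=1>\omega(p_\pm)$. Otherwise choose $\nu\in(1/\theta,1)$ such that the form $\chi=\nu V-\omega$ is nonzero at $p_o$. Let $\xi_\pm$ be the roots of
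$$\chi(p_o)(\xi^2-1)+2\chi(p_c,p_o)\,\xi=0,$$
where $\chi(\cdot,\cdot)$ is the associated bilinear form. The roots are real and have product $-1$. By (A.2),
$$\chi(p_\pm)=\chi(p_c)+\chi(p_o)>0.$$
Thus $V>\omega$ at both points, as required.

Under the second hypothesis it suffices to achieve $\min V(p_\pm)>\max\omega(p_\pm)$. A common rescaling of $p_c,p_o$ then gives $V>1\ge\omega$ at both points. Write $V(p_c)=a^2$ and $V(p_o)=b^2$, with $a,b\ge0$. By the Cauchy–Schwarz inequality, $\omega(p_\pm)\le(1+\xi_\pm^2)/16$.

- If $b\le1/2$, take $\xi_\pm=\pm1$. Then $V(p_\pm)\ge(a-b)^2\ge1-\sqrt3/2>1/8$.
- If $b>1/2$, take the roots of $b^2(\xi^2-1)+2\xi s_c^{\rm T}Qs_o=0$. Then $V(p_\pm)=1$ and $|\xi_\pm|\le(1+a)/b$. Since $a<\sqrt3/2$, we get $1+\xi_\pm^2\le2/(1-a)<16$.

This proves the claim.

*Step 3: a common multiplier.* Put $\psi=V/\theta-\omega$. By Step 1, the forms $\varphi(p_c)+\varphi(p_o)$ and $\psi(p_c)+\psi(p_o)$ are defined on the quotient of $\mathcal W_c\times\mathcal W_o$ by the subspace where $(Qs_c,f_c,Qs_o,f_o)=0$. A nonzero point of the quotient at which the second form is nonnegative can be scaled to satisfy (A.2). By Step 2, the first form is negative there.

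Lemma 1(2) now supplies a multiplier $\beta>0$. Setting $p_o=0$, and then $p_c=0$, gives both inequalities (10) for $Y=Z=Q/\theta$, with $\alpha=\beta/\theta$. ∎

**Lemma 6.** *Let $(Q,Q)$ be admissible, where $Q=L^{\rm T}WL$, $W\succ0$ and $L$ has full row rank. Then $\ker Q$ is invariant under $A+B\Theta_0D$ for some $\Theta_0$. For any such $\Theta_0$ there is a $\Theta$, with $\Theta D=\Theta_0D$ on $\ker Q$, such that $M=A+B\Theta D$ and $N=C+B\Theta F$ satisfy (6) with the same $\alpha$.*

*Proof.* Put $\mathcal K=\ker Q$. Let $s_j$ be a basis of a complement of $\mathcal K\cap\ker D$ in $\mathcal K$. By Lemma 4(1), there are $v_j$ with $As_j+Bv_j\in\mathcal K$. The vectors $Ds_j$ are independent, so we can choose $\Theta_0$ with $\Theta_0Ds_j=v_j$. Together with conditioned invariance, this gives $(A+B\Theta_0D)\mathcal K\subset\mathcal K$.

Now fix any $\Theta_0$ with this property. Choose a matrix $E$ with $\ker E=D\mathcal K$, and seek $\Theta=\Theta_0+\Theta_1E$. Then $\Theta D=\Theta_0D$ on $\mathcal K$, so the equality in (6) holds. In the variables $(\zeta,f)$, where $\zeta=Ls$, the form of the matrix in (6) is
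$$\big[\Phi_Q(s,f)+2s^{\rm T}QB\Theta_0\eta\big]+2(B^{\rm T}Qs)^{\rm T}\Theta_1E\eta .$$
The bracket, the vector $B^{\rm T}Qs$ and the vector $E\eta$ each depend only on $(\zeta,f)$. By Lemma 2, it suffices to show that the bracket is negative at nonzero $(\zeta,f)$ whenever $B^{\rm T}Qs=0$ or $E\eta=0$.

In the second case, adding an element of $\mathcal K$ to $s$ makes $\eta=0$. So in both cases the bracket equals $\Phi_Q$ at a point of $\mathcal W_c\cup\mathcal W_o$ with $(Qs,f)\ne0$. It is negative by (10). ∎

**Proof of Theorem 2.** *Part 1.*

(a)⇒(b). Let $\mathcal C(Q)$ be the attracting cylinder. By Proposition 1, $Q\succeq\theta\tilde K^{\rm T}P\tilde K$ for some $\theta>1$. Fix $\theta'\in(1,\theta)$. Theorem 1 gives a matrix $Q'\succeq Q/\theta'$, with the same kernel as $Q$, whose form satisfies $\dot V\le\alpha(f^{\rm T}Gf-V)$. This implies (9). Proposition 1 gives the required inclusion for $Q'$.

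(b)⇒(c). Again $Q\succeq\theta\tilde K^{\rm T}P\tilde K$ with $\theta>1$. Fix $t$ and $\theta'\in(1,\theta)$. By Lemma 5, $(Q/\theta',Q/\theta')$ is admissible for the extended system. Let $(Y,Z)$ be the pair of $Q/\theta'$ from Proposition 2. It is admissible by Lemma 4(2), and $\operatorname{rank}(Y-Z)\le d$. Minimizing over $q$ gives $Z\succeq(\theta/\theta')K^{\rm T}PK$.

(c)⇒(a). Take any admissible pair with $\operatorname{rank}(Y-Z)\le d$, and let $Q$ be the matrix of (2). Lemmas 4(2) and 6 give a controller (7) satisfying (6). Hence $\mathcal C(Q)$ is attracting, which is the last assertion of part 1. Under (c) we also have $Q\succeq\theta\tilde K^{\rm T}P\tilde K$, so $P$ is attained.

*Part 2.* Put
$$\Psi_X(c,f)=2c^{\rm T}(\hat AXc+\hat Cf)+\alpha\,(c^{\rm T}Xc-f^{\rm T}Gf).$$
By Finsler's lemma, (11) and (12) hold for some $\mu$ if and only if $\Psi_X$ is negative definite on $\{\hat B^{\rm T}c=0\}$ and $\Phi_Y$ is negative definite on $\mathcal W_o$.

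If $\hat B^{\rm T}c=0$, then $T^{\rm T}c$ is orthogonal to $\mathcal V+\operatorname{range}B$, which contains $A\mathcal V$. Hence
$$c^{\rm T}TA=c^{\rm T}\hat AT\quad\text{whenever }\hat B^{\rm T}c=0.\tag{A.3}$$
Substitution now shows that
$$\hat B^{\rm T}c=0,\quad Zs=T^{\rm T}c,\quad Ts=Xc\quad\Longrightarrow\quad\Phi_Z(s,f)=\Psi_X(c,f).\tag{A.4}$$
Also $K=\hat KT$, since $\mathcal V\subset\ker K$.

*Necessity.* Let $(Y_1,Z)$ satisfy (c). The subspace $\ker Z$ lies in $\ker K$ and is controlled invariant by Lemma 4(1). Therefore $\ker Z\subset\mathcal V$, that is, $\operatorname{range}T^{\rm T}\subset\operatorname{range}Z$. Consequently
$$X_1=TZ^+T^{\rm T}\succ0.$$
Apply (A.4) with $s=Z^+T^{\rm T}c$. By (10), $\Psi_{X_1}$ is negative definite on $\{\hat B^{\rm T}c=0\}$.

From $Z\succeq\theta K^{\rm T}PK$ we get $\|P^{1/2}K(Z^+)^{1/2}\|^2\le1/\theta$. Hence
$$\hat KX_1\hat K^{\rm T}=KZ^+K^{\rm T}\preceq P^{-1}/\theta.$$
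Furthermore,
$$\begin{bmatrix}Y_1&T^{\rm T}\\T&X_1\end{bmatrix}\succeq\begin{bmatrix}Z\\T\end{bmatrix}Z^+\begin{bmatrix}Z&T^{\rm T}\end{bmatrix}\succeq0,$$
so $Y_1\succeq T^{\rm T}X_1^{-1}T$.

It remains to remove the kernel of $Y_1$. Suppose $Ae=\lambda e$ and $De=0$ for a complex vector $e\ne0$. Since the system is reduced, $Ke\ne0$, and so $e^*Y_1e>0$. Summing $\Phi_{Y_1}$ over $(\operatorname{Re}e,0)$ and $(\operatorname{Im}e,0)$ gives
$$(2\operatorname{Re}\lambda+\alpha)\,e^*Y_1e<0.$$
Thus $(A+\frac\alpha2I,D)$ is detectable. Choose $J$ such that $A_J=A+JD+\frac\alpha2I$ is Hurwitz, and let $S\succ0$ solve $SA_J+A_J^{\rm T}S=-I$. On $\mathcal W_o$,
$$\Phi_{\varepsilon S}(s,f)=-\varepsilon|s|^2+2\varepsilon s^{\rm T}S(C+JF)f-\alpha f^{\rm T}Gf.\tag{A.5}$$
This is negative definite for a small $\varepsilon>0$. For $0<t<1$ put
$$Y=(1-t)Y_1+t\varepsilon S,\qquad X=X_1/(1-t).$$
The form $\Phi_Y$ is affine in $Y$, and $\Phi_{Y_1}\le0$ on $\mathcal W_o$. Hence $\Phi_Y$ is negative definite on $\mathcal W_o$. Also $Y-T^{\rm T}X^{-1}T\succeq t\varepsilon S\succ0$. The two strict inequalities proved for $X_1$ persist for $X$ when $t$ is small. This gives (11)–(13).

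*Sufficiency.* Define $Z,\Delta,R$ by (14), which is possible since (13) gives $\Delta\succ0$. Put $Y'=Z+R^{\rm T}R$. Then $\operatorname{rank}(Y'-Z)=d_*$. Since $R^{\rm T}RU=\Delta U$, we have $Y'U=YU$.

Every $(s,f)\in\mathcal W_o$ has $s\in\operatorname{range}U$. Hence $\Phi_{Y'}=\Phi_Y$ on $\mathcal W_o$, which gives the second inequality in (10). Since $\ker D\subset\operatorname{range}U$ and $Y\succ0$, we also have $\ker Y'\cap\ker D=0$. So $\ker Y'$ is conditioned invariant.

If $B^{\rm T}Zs=0$, apply (A.4) with $c=X^{-1}Ts$. This gives the first inequality in (10). Finally, (13) implies $X^{-1}\succeq\theta\hat K^{\rm T}P\hat K$ for some $\theta>1$, so $Z\succeq\theta K^{\rm T}PK$.

Thus $(Y',Z)$ satisfies (c) for all $d\ge d_*$. For $d=d_*$, the matrix of (2) is $L^{\rm T}WL$ with $L,W$ from Algorithm 1. Step 4 of the algorithm is therefore feasible by Lemma 6. ∎

**Proof of Corollary 1.** (i)⇒(ii). Let $Ae=\lambda e$, $De=0$ and $e\ne0$. Then $Ke\ne0$. Adding the real or imaginary part of $e^{\lambda t}e$ to a closed-loop solution leaves $\eta$ unchanged, so it gives another solution. Hence $e^{\lambda t}Ke\to0$ and $\operatorname{Re}\lambda<0$. This proves detectability.

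Next fix a solution $s(\cdot)$. Let $\mathcal L$ be the subspace of vectors $\ell$ such that
$$\int_0^1\chi(\sigma)\,\ell^{\rm T}s(t+\sigma)\,d\sigma\to0\quad(t\to\infty)\qquad\text{for all }\chi\in C_c^\infty(0,1).$$
It contains $\operatorname{range}K^{\rm T}$. If $\ell\in\mathcal L$ and $B^{\rm T}\ell=0$, then $\ell^{\rm T}As=\frac d{dt}\ell^{\rm T}s$, and integration by parts gives $A^{\rm T}\ell\in\mathcal L$. Taking orthogonal complements shows that $\mathcal L^\perp$ is a controlled invariant subspace of $\ker K$. Therefore $\operatorname{range}T^{\rm T}\subset\mathcal L$, whichever solution was fixed.

Suppose $c^{\rm T}\hat A=\lambda c^{\rm T}$ and $c^{\rm T}\hat B=0$ for a complex $c\ne0$. By (A.3), $c^{\rm T}Ts(t)=e^{\lambda t}c^{\rm T}Ts(0)$. Choose $s(0)$ with $c^{\rm T}Ts(0)\ne0$, and choose $\chi$ with $\int\chi(\sigma)e^{\lambda\sigma}d\sigma\ne0$. The limit above forces $\operatorname{Re}\lambda<0$. This proves stabilizability.

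(ii)⇒(iii). Choose $\alpha>0$ so small that both properties survive a shift by $\frac\alpha2I$. Formula (A.5) gives a solution $Y\succ0$ of (12). Stabilizability gives $X_0\succ0$ such that $\hat AX_0+X_0\hat A^{\rm T}+\alpha X_0$ is negative definite on $\ker\hat B^{\rm T}$. A sufficiently large multiple $X$ of $X_0$ satisfies (11), for large $\mu$, and the first inequality in (13). The second inequality holds for a small $P\succ0$.

(iii)⇒(i). Use the linear controller given by Theorem 2. ∎

**Proof of Corollary 2.** The subspace $\mathcal V_\Lambda$ is controlled invariant and lies in $\ker K$. The only further property of $\mathcal V$ used in part 2 of Theorem 2 was the inclusion $\ker Z\subset\mathcal V$.

For necessity, observe that the passage (a)⇒(b)⇒(c) preserves $\ker Q$, and that $\ker Z$ is its projection onto the $s$-space. An undisturbed closed-loop trajectory starting in $\ker Q$ stays there, has $z=0$, and has exponents in $\Lambda$. Hence $\ker Z\subset\mathcal V_\Lambda$, and the same proof applies.

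For sufficiency, take $d=d_*$. The axis of the constructed cylinder is $\{(s,Rs)\mid s\in\mathcal V_\Lambda\}$. The map $s\mapsto(Ds,Rs)$ is injective, because $\ker D\subset\operatorname{range}U$ and $RU$ is invertible. With $\Gamma$ from Section 3, we may therefore choose $\Theta_0$ in Lemma 6 so that
$$\Theta_0(Ds,Rs)=\big(\Gamma s,\ R(A+B\Gamma)s\big),\qquad s\in\mathcal V_\Lambda.$$
On the axis, the closed-loop matrix is then similar to the restriction of $A+B\Gamma$ to $\mathcal V_\Lambda$. On the quotient it is Hurwitz by (6). Its spectrum thus lies in $\Lambda$. ∎

**Proof of Corollary 3.** 1. Repeat the step (b)⇒(c), using the second assertion of Lemma 5. The matrix $Q/16$ gives (c) for $P/16$.

2. The bounds (5) imply $f^{\rm T}G_\tau f\le1$, so sufficiency follows from Theorem 2. Conversely, let $\mathcal C(Q)$ be attracting under (5), with $Q\succeq\theta\tilde K^{\rm T}P\tilde K$ and $\theta>1$. Fix $\theta'\in(2,2\theta)$. Theorem 1(2) gives weights $\tau$ and a cylinder $\mathcal C(Q')$ that is attracting under $f^{\rm T}G_\tau f\le1$, with
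$$Q'\succeq Q/\theta'\succeq(2\theta/\theta')\,\tilde K^{\rm T}(P/2)\tilde K.$$
Apply Theorem 2 with $G=G_\tau$ and $P/2$. ∎
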